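\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[]{Eigenvector Phase Retrieval in the worst case:\\ recovering $51\%$ of the signs and\\ the cost of matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger and Wu asked whether an eigenvector $Ax=\lambda x$ of an $n\times n$ matrix can be computed faster when $\lambda$ and the magnitudes $|x_i|$ are known, and whether $51\%$ of the signs are easier to find than all of them. We answer both questions, in the worst case, for randomized algorithms that use rational operations, compare quantities of degree $2^{n^{o(1)}}$ and spend at most $n^2/20$ bits on branching. For such algorithms, recovering $51\%$ of the signs takes $n^{\omega-o(1)}$ multiplications, where $\omega$ is the exponent of matrix multiplication, and $n^{1-o(1)}$ matrix-vector products. This matches the cost of computing $x$ from scratch, and it holds for the top eigenvector of a symmetric matrix and for every prescribed list of nonzero magnitudes. The branching budget is sharp up to a logarithm: both bounds fail with $O(n^2\log n)$ bits. For unrestricted algorithms on integer matrices, we show that recovering $51\%$ of the signs is as hard as approximating the rank within a factor $O(\log n)$.
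\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\R^{n\times n}$ have a simple real eigenvalue $\lambda$ with eigenvector $x$, and write $x_i=\varepsilon_i|x_i|$. \emph{Eigenvector phase retrieval}, introduced by Steinerberger \& Wu \cite{sw}, is the task of finding $\pm\varepsilon\in\{-1,1\}^n$ from $A$, $\lambda$ and $(|x_i|)_{i=1}^n$. One source of the task is the eigenvector-eigenvalue identity \cite{denton}, which produces the magnitudes from eigenvalues and leaves the signs open. One can always ignore the magnitudes and solve a linear system with $n^{\omega+o(1)}$ operations. The main question of \cite{sw} is whether this is wasteful.
\begin{quote}
\textbf{Problem} (Steinerberger \& Wu). Is it cheaper to find the signs of $x$ from its magnitudes than to find $x$ without them? Is it cheaper still to find only $51\%$ of the signs?
\end{quote}
They give two iterative algorithms and prove that the first converges at a rate governed by a spectral gap. We are not aware of any earlier lower bound for the problem.

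There are good reasons to expect the magnitudes to help. They leave only finitely many candidates, so a single generic linear combination of the $n$ equations already determines the answer. For random systems, linear programming finds a solution in $\{-1,1\}^n$ from about $n/2$ equations \cite{mr}. The work of Meyer auf der Heide \cite{mah} and Kane, Lovett \& Moran \cite{klm} on the knapsack problem even implies that $O(n^2\log n)$ linear sign tests identify $\varepsilon$ for every matrix, if the effort of choosing the tests is not counted (see \S 3.3). The purpose of this paper is to show that, in the worst case, this much branching is essentially unavoidable. An algorithm of moderate degree either spends on the order of $n^2$ bits on branching, although it only outputs $n$ bits, or it does the work of a matrix multiplication.

Several lines of earlier work are related. Baur \& Strassen \cite{bs} showed that the determinant is as hard as matrix multiplication. Andrews \cite{andrews}, building on Andrews \& Forbes \cite{af}, extended this to every nonzero polynomial that vanishes on all matrices of low rank. This is the closest earlier result and one of our ingredients. It does not apply directly: once the magnitudes are known, the inputs lie in a finite union of affine spaces on each of which the answer is constant, and the knapsack trees show that no such polynomial has to be computed. Lower bounds on the number of matrix-vector products are known for eigenvalue problems and linear systems \cite{ser,bhsw,dem}, but there the solution ranges over a continuum, and with known magnitudes one product contains all the information. Finally, the knapsack problem needs trees of depth $\Omega(n^2)$ by results of Dobkin \& Lipton \cite{dl}, Ben-Or \cite{benor} and, for randomized trees, Grigoriev, Karpinski, Meyer auf der Heide \& Smolensky \cite{gkms}. In our problem $n^2$ is only the size of the input. We do, however, borrow from \cite{gkms} the idea of studying the leading term of a test polynomial along a flag of subspaces.

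\section{Results}
\subsection{Summary.} The paper is organized as follows.
\begin{enumerate}
\item \S 2.2 describes the algorithms we consider. They are computation trees in which arithmetic and branching are counted separately.
\item \S 2.3 states the main result. It determines the worst-case cost of eigenvector phase retrieval for algorithms with limited branching and degree.
\item \S 2.4 states a reduction from rank approximation. It applies to arbitrary algorithms on integer matrices.
\item \S 3 gives examples. They show which methods are covered, that the bounds are attained, and that the result is false without restrictions.
\item The proofs are in \S 4.
\end{enumerate}

\subsection{The algorithms.}
Fix $n\geq 2$, a number $\lambda\in\R$ and magnitudes $b_1,\dots,b_n>0$. An \emph{instance} is a real symmetric matrix $A$ whose largest eigenvalue is $\lambda$, is simple, and has an eigenvector $x_i=\varepsilon_ib_i$ with $\varepsilon\in\{-1,1\}^n$. An algorithm is a finite rooted tree, which may depend on $n$, $\lambda$ and $b$ in an arbitrary way.
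\begin{quote}
\textbf{Admissible steps.} Each node does one of the following.
\begin{enumerate}
\item It forms a linear combination, with constant real coefficients, of $1$, the entries of $A$ and earlier values. This is free.
\item It multiplies or divides two earlier values. This counts as one \emph{multiplication}. A run that divides by zero has failed.
\item It makes a \emph{decision}: it lists $k\geq2$ earlier values and moves to its $i$-th child, where $i$ is the first position at which the maximum is attained. This costs $\log_2k$ \emph{bits}.
\item It is a leaf and outputs a fixed vector $s\in\{-1,1\}^n$.
\end{enumerate}
\end{quote}
Thus a comparison costs one bit, rounding a vector to its signs costs $n$ bits, and choosing a pivot costs $O(\log n)$ bits. In a \emph{matrix-vector algorithm} the entries of $A$ are not available in step (1). Instead, a node may compute $Av$ for a vector $v$ of earlier values. A randomized algorithm is a random tree, drawn independently of the input.

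Along a fixed path, every value is a rational function of the entries of the symmetric matrix $A$. We say that the algorithm has \emph{type} $(B,D)$ if every path costs at most $B$ bits and every decision lists at most $D$ values, each of which is, after cancellation, a quotient of polynomials of degree at most $D$. Values that are not compared may have any degree. Degree bounds of this kind go back to Koiran's weak model of real computation \cite{koiran}.

\subsection{The Theorem: a lower bound.}
Up to the global sign, $s$ has $51\%$ of its entries correct exactly when $|\langle s,\varepsilon\rangle|\geq n/50$. A random guess gives $|\langle s,\varepsilon\rangle|\sim\sqrt n$.

\begin{theorem}[Main Result]
There are universal constants $c,K>0$ with the following property. Let $D$ be an integer with $n\leq D\leq2^{cn}$, and let $N=n/\log_2D$. Consider a randomized algorithm of type $(B,D)$ which either
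\begin{enumerate}
\item[(a)] uses at most $cN^\omega$ multiplications on every path, or
\item[(b)] is a matrix-vector algorithm using at most $cN$ products $Av$ on every path, and any number of multiplications.
\end{enumerate}
Then, for every $0<\delta\leq1$, there is an instance on which
$$ \mathbb{P}\big(|\langle s,\varepsilon\rangle|\geq\delta n\big)\leq\frac{8B}{n^2}+\frac{K}{\delta^2n}.$$
\end{theorem}

Taking $\delta=1/50$ and comparing with elimination (\S 3.2) answers both parts of the Problem for these algorithms.

\begin{corollary}
Let $n\leq D\leq 2^{n^{o(1)}}$. Among algorithms of type $(n^2/20,D)$, the optimal worst-case cost of recovering $51\%$ of the signs with probability at least $1/2$ is $n^{\omega+o(1)}$ multiplications, or $n^{1+o(1)}$ matrix-vector products. At the same cost one can compute the whole eigenvector without using the magnitudes.
\end{corollary}

The magnitudes $b$ are arbitrary, so no profile of nonzero magnitudes helps in the worst case. Part (a) is a reduction: an algorithm of this type with $O(n^{2.1})$ multiplications would prove $\omega\leq2.1$, whereas the best bound we know of is $\omega\leq9/4$ \cite{openai}. Part (b) does not depend on the value of $\omega$.

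The hard instances have an extremely small spectral gap. The theorem therefore says nothing about matrices with a moderate gap, or about random matrices. It would be interesting to have a version with an explicit dependence on the gap.

\subsection{Unrestricted algorithms.}
Theorem 1 is false without a limit on branching, but the trees that show this are exponentially large and are not efficient programs. Our second result concerns ordinary programs, with time measured in bit operations and with no limit on branching or degree.

\begin{theorem}
Fix $\beta\geq1$. Suppose a randomized algorithm recovers $51\%$ of the signs, with probability at least $2/3$ and in time $\tau(n)$, for all symmetric integer matrices of size at most $n$, with entries bounded by $n^{\beta+10}$, whose kernel is spanned by a sign vector. Then, for any $n\times n$ integer matrix with entries bounded by $n^\beta$, the rank can be approximated within a factor $O_\beta(\log n)$, with probability at least $2/3$, in time
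$$\big(\tau(2n+2)+n^2\big)(\log n)^{O(1)}.$$
\end{theorem}

We know of no way to approximate the rank within such a factor with an exponent smaller than $\omega$ (see \cite{ckl} for rank algorithms). Bafna \& Vyas \cite{bv} conjecture that computing the rank exactly has exponent $\omega$. Hardness of the approximate version is a stronger assumption than theirs.

\section{Examples}
This section places some concrete methods inside or outside the class of \S 2.2.

\subsection{Iterative methods.}
Both algorithms in \cite{sw} repeatedly sample an index $i$ with probability proportional to a weight $w_i$. This is one decision: maximize $w_i/\xi_i$, where the $\xi_i$ are independent exponential random constants. Their Kaczmarz step increases the degree by at most $2$, and their sign-flipping step only compares quadratic polynomials. Running either method for $k$ steps is thus of type $(n+k\log_2n,\,n+2k)$. The same count covers gradient steps for $\|(A-\lambda\Id)y\|^2$ with fixed step sizes, each followed by rounding to $\pm b_i$ or by clipping to $[-b_i,b_i]$. Such a step costs $O(n)$ bits and adds $2$ to the degree, so a small multiple of $n$ steps stays within the budget. Gaussian elimination with complete pivoting compares squared ratios of minors and spends $O(n\log n)$ bits. Methods that need square roots or transcendental functions are not covered.

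\subsection{Elimination.}
Let $g$ be a standard Gaussian vector. On every instance, $\lambda\Id-A+gg^\top$ is almost surely positive definite and
$$(\lambda\Id-A+gg^\top)^{-1}g=x/\langle g,x\rangle.$$
Recursive block inversion \cite{strassen} computes this vector with $n^{\omega+o(1)}$ operations and no pivoting. By Cramer's rule, taking its signs gives an algorithm of type $(n,n)$. A matrix-vector algorithm can read all of $A$ with $n$ products. This proves the upper bounds in the Corollary.

\subsection{More bits, or higher degree.}
Let $a=\diag(b)(A-\lambda\Id)g$. Almost surely, the only sign vectors orthogonal to $a$ are $\pm\varepsilon$. By \cite[Corollary 1.9]{klm}, the signs of $\langle a,v\rangle$ for all $v\in\{-1,1\}^n$ can be determined with $O(n^2\log n)$ adaptive sign tests of linear forms in $a$. This is an algorithm of type $(O(n^2\log n),n)$ with one matrix-vector product and no multiplications. The budget $n^2/20$ is therefore optimal up to a logarithm, in both (a) and (b).

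Some bound on the degree is also needed, at least in (b). The product of $\langle a,v\rangle$ over all sign vectors with $v_1=v_i$ has degree at most $2^n$, and it vanishes exactly when $\varepsilon_1=\varepsilon_i$. This finds $\pm\varepsilon$ with one matrix-vector product and $n$ bits.

\subsection{The last percent.}
It is suggested in \cite{sw} that reaching $51\%$ may be the hard part of the problem. In the worst case, finishing is hard as well. Take $\lambda=0$ and $b_i=1$. Given an instance $A$, consider the quadratic form on $\R^n\times\R^{99n}$
$$(y,z)\mapsto\langle y,Ay\rangle-\sum_{i=1}^{99n}(z_i-y_1)^2.$$
Its matrix is an instance with eigenvector $(\varepsilon,\varepsilon_1,\dots,\varepsilon_1)$. Normalizing $\varepsilon_1=1$, we know $99\%$ of the signs in advance, and finding the others is the original problem.

\section{Proof}
We first describe the plan. The invertible affine substitution
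$$C=\diag(b)(\lambda\Id-A)\diag(b)$$
preserves degrees and all the costs in \S 2.2. We may therefore take the input to be a positive semidefinite matrix $C$ with kernel $\R\varepsilon$. We will build a positive definite matrix that almost annihilates $\lceil n/2\rceil$ random sign vectors, at widely separated scales. A tiny change turns any one of them into the exact kernel. The algorithm notices this change only if one of its test polynomials vanishes in a specific way, and in that case we will say that it \emph{sees} the vector. Lemma 1 shows that cheap polynomials, and their limits, cannot vanish on all matrices of low rank. Lemmas 2 and 3 deduce that a given path sees each new random sign vector with probability at most $2^{-n/4}$. Since there are at most $2^B$ paths, none sees more than about $4B/n$ of the vectors, and all the others lead to the same output.

\subsection{Lemma 1: cheap polynomials are tame.}
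Let $F\neq0$ be a real polynomial on the space of symmetric $n\times n$ matrices. A \emph{limit} of $F$ is a nonzero polynomial that is the coefficientwise limit of a sequence
$$H_i(M)=\alpha_iF(G_i^\top MG_i),\qquad\alpha_i\in\R,\quad G_i\in\mathrm{GL}_n(\R).$$
The limits of $F$ together with $0$ form a closed set that is invariant under scaling and congruence, so a limit of a limit is a limit. We call $F$ \emph{$r$-tame} if none of its limits vanishes on all symmetric matrices of rank at most $r$. We will use that
\begin{equation}\label{prod}
FF'\text{ is $r$-tame}\quad\Longleftrightarrow\quad F\text{ and }F'\text{ are $r$-tame}.
\end{equation}
To see this, take any sequence $G_i$, normalize $F(G_i^\top MG_i)$ and $F'(G_i^\top MG_i)$ to have coefficient vectors of length one, and pass to a subsequence along which both converge. It follows that every limit of $FF'$ is a product of limits of $F$ and $F'$, and that every limit of $F$ divides a limit of $FF'$. The matrices of rank at most $r$ are the image of the polynomial map $(Y,d)\mapsto Y^\top\diag(d)Y$ on $\R^{r\times n}\times\R^r$. Hence a product vanishes on them exactly when one of its factors does.

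Part (a) of the next lemma is a version of the theorem of Andrews \cite{andrews} for symmetric matrices and programs with divisions. The passage to a product of principal minors is the idea of \cite{af}. We include a complete proof.

\begin{lemma}
Let $3\leq r\leq n$, and let $\phi=f/g\neq0$ be a rational function of a symmetric matrix, in lowest terms. Suppose $\phi$ is computed, without decisions, either
\begin{enumerate}
\item[(a)] with $L$ multiplications, where $6(5L+2)<\lfloor r/3\rfloor^\omega$, or
\item[(b)] by a matrix-vector program with $q$ products, where $2q\leq r$.
\end{enumerate}
Then $f$ and $g$ are $r$-tame.
\end{lemma}

\begin{proof}
We extend the program so that it maintains a nonzero polynomial $Q$ for which $Qu$ is a polynomial for every value $u$ of the original program so far. Start with $Q=1$. Linear combinations and matrix-vector products need no update. After a product $uv$ replace $Q$ by $Q^2$, and after a quotient $u/v$ replace $Q$ by $Q^2v$. At the end compute $F=Q^2\phi$. This takes at most $2L+2$ extra products of numbers, and no extra divisions or matrix-vector products. Since $g$ divides $Q$, the polynomial $F=fg(Q/g)^2$ is a nonzero multiple of $fg$. By \eqref{prod} it suffices to show that $F$ is $r$-tame. Each polynomial $\alpha F(G^\top MG)$ is computed by a program with the same costs as $F$, and this program avoids division by zero on a dense set of inputs.

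\emph{Part (b).} Let $H_i\to H$ be a limit of $F$, and pick $M$ with $H(M)\neq0$. Choose $M_i\to M$ such that the program for $H_i$ does not divide by zero on $M_i$. Let $\Pi_i$ be the orthogonal projection onto the orthogonal complement of the $q$ vectors by which this run multiplies $M_i$. The run on $M_i'=M_i-\Pi_iM_i\Pi_i$ is identical, so $H_i(M_i')=H_i(M_i)$. The matrices $M_i'$ are bounded and have rank at most $2q$. Any accumulation point $M'$ has rank at most $r$ and satisfies $H(M')=H(M)\neq0$.

\emph{Part (a), first step.} Suppose a limit $H$ of $F$ vanishes on all matrices of rank at most $r$. For $G\in\R^{n\times n}$ and $d\in\R^n$, expand
$$H(G^\top\diag(d)G)=\sum_\kappa c_\kappa(G)\,d^\kappa.$$
The set of exponents $\kappa$ with $c_\kappa\not\equiv0$ is nonempty. It is invariant under permutations, as one sees by permuting the rows of $G$. Each of its elements has more than $r$ nonzero entries, since the sum vanishes when $d$ is supported on $r$ coordinates. Its lexicographically largest element $\kappa$ therefore satisfies $\kappa_1\geq\dots\geq\kappa_n$ and $\kappa_r>0$. Fix an invertible $G$ with $c_\kappa(G)\neq0$.

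A positive definite $M$ can be written as $U^\top\diag(d)U$, where $U$ is upper triangular with unit diagonal and $d_1\cdots d_j$ is the $j$-th leading principal minor $\det M_{[j]}$. Let $T=\diag(t^{a_1},\dots,t^{a_n})$ with $a_j=(\deg H+1)^{n-j}$, and let $t\to\infty$. Then $U_t=T^{-1}UT\to\Id$ and
$$H(G^\top TMTG)=\sum_{\kappa'}c_{\kappa'}(U_tG)\,t^{2\langle a,\kappa'\rangle}d^{\kappa'}=t^{2\langle a,\kappa\rangle}\big(c_\kappa(G)d^\kappa+o(1)\big).$$
For polynomials of bounded degree, pointwise convergence on an open set implies convergence of the coefficients. Hence, with $\kappa_{n+1}=0$,
$$\Psi(M)=\prod_{j=1}^n(\det M_{[j]})^{\kappa_j-\kappa_{j+1}}$$
is a limit of $H$, and so of $F$.

\emph{Second step.} Write $\Psi=\lim H_i$ with $H_i(M)=\alpha_iF(G_i^\top MG_i)$. Choose $M_i\to\Id$ such that the program for $H_i$ does not divide by zero on $M_i$. We claim that the cubic part of $X\mapsto H_i(M_i+X)$ is a sum of $5L+2$ products of three linear forms.

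We may compute modulo terms of degree at least four in $X$. If $v=v_0(1-w)$, where $v_0\neq 0$ is a constant and $w$ has no constant term, then $u/v$ can be replaced by $v_0^{-1}u(1+w+w^2+w^3)$. This gives a program without divisions and with at most $5L+2$ products $u_lv_l$. We may assume that $u_l$ and $v_l$ have no constant terms, because removing these changes the product by a linear combination of $1$ and earlier values. Let $\bar u_l,\bar v_l$ be their linear parts. The quadratic part of every value is a linear combination of the forms $\bar u_l\bar v_l$. The cubic part of $u_lv_l$ is $\bar u_l$ times the quadratic part of $v_l$, plus $\bar v_l$ times the quadratic part of $u_l$. So the cubic part of every value has the form $\sum_l\bar u_l\bar v_lw_l$ with linear forms $w_l$, which proves the claim. The cubic part of $\Psi(\Id+X)$ lies in the closure of the set of such sums.

\emph{Third step.} Let $k=\lfloor r/3\rfloor$ and split $\{1,\dots,3k\}$ into consecutive blocks $I_1,I_2,I_3$ of size $k$. Restrict $X$ to have nonzero entries only between different blocks. Then no $\det(\Id+X)_{[j]}$ has a linear part, and its cubic part is the sum of the principal $3\times3$ minors of $X_{[j]}$. Thus the cubic part of $\Psi(\Id+X)$ is
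$$2\sum_{\alpha\in I_1}\sum_{\beta\in I_2}\sum_{\gamma\in I_3}\kappa_\gamma X_{\alpha\beta}X_{\beta\gamma}X_{\alpha\gamma}.$$
All $\kappa_\gamma$ here are positive, so after rescaling the variables $X_{\alpha\gamma}$ this is the tensor of $k\times k$ matrix multiplication. The part of a product of three linear forms that is linear in each of the three blocks of variables has tensor rank at most $6$. Hence the matrix multiplication tensor lies in the closure of the tensors of rank at most $R=6(5L+2)$. By the theorems of Bini and Alder on border rank \cite[Chapters 15 and 20]{bcs}, this implies $k^\omega\leq R$, a contradiction.
\end{proof}

\subsection{Lemma 2: few sign vectors force a polynomial to vanish.}
We say that a vector $w\in\R^n$ \emph{kills} a polynomial $H$ if $H(X)=0$ for every symmetric $X$ with $Xw=0$. Every vector kills the determinant. The next lemma is where the rank enters the discrete problem.

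\begin{lemma}
Let $H$ have degree at most $\Delta$ and not vanish on all matrices of rank at most $r$. Let $\ell$ be a positive integer with $2^\ell>2\Delta$ and $(r+1)\ell\leq n/20$. Let $\Gamma\in\R^{n\times n}$ have rank at least $n/2$. If $v$ is uniform in $\{-1,1\}^n$, then
$$\mathbb{P}(\Gamma v\text{ kills }H)\leq2^{-n/4}.$$
\end{lemma}

\begin{proof}
We first show that for every linear map $P:\R^n\to\R^{r+1}$ there is a nonzero polynomial $h$ on $\R^{r+1}$, of degree at most $2\Delta$, such that
\begin{equation}\label{proj}
h(Pw)=0\qquad\text{whenever $w$ kills $H$.}
\end{equation}
The polynomial $Y\mapsto H(Y^\top Y)$ on $\R^{r\times n}$ is nonzero. Otherwise $H(Y^\top\diag(d)Y)$ would vanish for all positive $d$, hence for all $d$. Let $p_0,\dots,p_r$ be the rows of $P$. For $u=(u_0,\dots,u_r)$, let $Y(u)$ be the matrix with rows $u_0p_i-u_ip_0$, $1\leq i\leq r$, and put
$$h_P(u)=H\big(Y(u)^\top Y(u)\big).$$
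Since $Y(Pw)w=0$, the polynomial $h_P$ satisfies \eqref{proj}. The matrix $Y(1,0,\dots,0)$ has rows $p_1,\dots,p_r$, so $h_P\neq0$ for a dense set of $P$. For an arbitrary $P$, take $P_i\to P$ in this dense set, normalize $h_{P_i}$ to have a coefficient vector of length one, and let $h$ be an accumulation point. This proves \eqref{proj}.

Let $I$ index $d\geq n/2$ linearly independent columns of $\Gamma$. Fix the entries of $v$ outside $I$, and let $S\subseteq\{-1,1\}^I$ be the set of choices of the remaining entries for which $\Gamma v$ kills $H$. We claim that $S$ shatters no set $J\subseteq I$ of size $(r+1)\ell$; that is, the restrictions of its elements to $J$ never give all sign patterns. Suppose $J$ is shattered, and label its elements by the pairs $(i,k)$ with $0\leq i\leq r$ and $0\leq k<\ell$. Choose $P$ to send the column of $\Gamma$ labelled $(i,k)$ to $2^ke_i$, and the columns in $I\setminus J$ to $0$. As $v$ ranges over $S$, the vector $P\Gamma v$ ranges over a Cartesian product of $r+1$ sets, each with $2^\ell>2\Delta$ elements. No nonzero polynomial of degree at most $2\Delta$ vanishes on such a grid, which contradicts \eqref{proj}.

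The Sauer--Shelah lemma \cite{sauer} states that a subset of $\{-1,1\}^d$ shattering no set of size $k$ has at most $\sum_{i<k}\binom di$ elements. Here $(r+1)\ell\leq d/10$, and the binary entropy of $1/10$ is less than $1/2$. Hence $\#S\leq2^{d/2}$, and the conditional probability is at most $2^{-d/2}\leq2^{-n/4}$.
\end{proof}

\subsection{Lemma 3: leading terms along a flag.}
Let $F\neq0$ have degree at most $\Delta$. For an invertible matrix $E$ put
$$F^E(M)=F(E^{-\top}ME^{-1}),$$
which is $F$ written in the basis given by the columns of $E$. The \emph{weight} of a monomial in the variables $M_{ik}$ is the vector whose $j$-th entry counts the occurrences of $j$ as an index, with $M_{jj}$ counting twice. Let $\mu(F,E)$ be the lexicographically smallest weight occurring in $F^E$. Its entries are nonnegative, and
\begin{equation}\label{add}
\mu(FF',E)=\mu(F,E)+\mu(F',E).
\end{equation}
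Let $F_j^E\neq0$ be the sum of the terms of $F^E$ whose weight agrees with $\mu(F,E)$ in the first $j$ entries. Put $a_i=(2\Delta+1)^{n-i}$ and
$$T_j=\diag(t^{a_1},\dots,t^{a_j},1,\dots,1).$$
All entries of a weight are at most $2\Delta$. Therefore, as $t\to0^+$ and uniformly for bounded $M$,
\begin{equation}\label{lead}
F^E(T_jMT_j)=t^\nu\big(F_j^E(M)+O(t)\big),\qquad\nu=\sum_{i\leq j}a_i\,\mu_i(F,E).
\end{equation}
In particular, $F_j^E$ is a limit of $F$. We say that $F$ \emph{sees} the $j$-th column of $E$ if $\mu_j(F,E)>0$. The next lemma shows that this does not depend on the later columns.

\begin{lemma}
Let $0\leq j<n$ and let $v_1,\dots,v_j$ be linearly independent. There are a limit $H$ of $F$ and a matrix $\Gamma$ of rank $n-j$ such that, for every $v$ and every invertible $E$ whose first $j+1$ columns are $v_1,\dots,v_j,v$,
$$\mu_{j+1}(F,E)>0\quad\Longleftrightarrow\quad\Gamma v\text{ kills }H.$$
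\end{lemma}

\begin{proof}
Fix one invertible $E_0$ with first columns $v_1,\dots,v_j$. Put $H=F_j^{E_0}$ and $\Gamma=\Pi E_0^{-1}$, where $\Pi$ sets the first $j$ coordinates to zero. For $E$ as in the statement, let $R=E^{-1}E_0$ and $R_t=T_jRT_j^{-1}$. Then
$$R=\begin{pmatrix}\Id_j&*\\0&Q\end{pmatrix}\qquad\text{and}\qquad\lim_{t\to0^+}R_t=R_0=\begin{pmatrix}\Id_j&0\\0&Q\end{pmatrix}$$
with $Q$ invertible. Since $F^E(M)=F^{E_0}(R^\top MR)$, equation \eqref{lead} for $E_0$ gives
$$F^E(T_jMT_j)=F^{E_0}\big(T_jR_t^\top MR_tT_j\big)=t^\nu\big(H(R_0^\top MR_0)+o(1)\big).$$
Comparing with \eqref{lead} for $E$, we get $F_j^E(M)=H(R_0^\top MR_0)$. Now $\mu_{j+1}(F,E)>0$ means that every term of $F_j^E$ contains the index $j+1$, which says that $e_{j+1}$ kills $F_j^E$. Equivalently, $R_0^{-1}e_{j+1}$ kills $H$. Finally,
$$R_0^{-1}e_{j+1}=\Pi R^{-1}e_{j+1}=\Pi E_0^{-1}v=\Gamma v.$$
\end{proof}

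\subsection{Proof of Theorem 1.}
\begin{proof}
We may assume $B\leq n^2$. The hypothesis on $D$ gives $n\geq N\geq1/c$, so $N$ and $D$ are large when $c$ is small. Put
$$\Delta=4D^4,\qquad\ell=\lfloor\log_2(2\Delta)\rfloor+1\leq5\log_2D,\qquad r=\lfloor N/100\rfloor-1.$$
Then $2^\ell>2\Delta$ and $(r+1)\ell\leq n/20$. Since $2\leq\omega\leq3$, a small enough $c$ also ensures
$$6(5cN^\omega+2)<\lfloor r/3\rfloor^\omega\qquad\text{and}\qquad2cN\leq r.$$

\emph{The instances.} Let $m=\lceil n/2\rceil$ and let $v_1,\dots,v_m$ be independent uniform sign vectors. A subspace of dimension $j$ contains at most $2^j$ sign vectors, so they are linearly independent except with probability at most $2^{m-n}$. In the exceptional case we use any fixed instance. Otherwise, complete them by a fixed rule to the columns of an invertible matrix $E$. Let $M$ be an independent random positive definite matrix whose law has a density. Let $T=T_m$, and let $T^{(j)}$ be $T$ with its $j$-th diagonal entry replaced by $0$. For $t>0$ and $1\leq j\leq m$, define
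$$C_t=E^{-\top}TMTE^{-1}\qquad\text{and}\qquad C_t^{(j)}=E^{-\top}T^{(j)}MT^{(j)}E^{-1}.$$
The matrix $C_t^{(j)}$ is positive semidefinite with kernel $\R v_j$, so it is an instance. We give the algorithm $C_t^{(j)}$ with $j$ uniform in $\{1,\dots,m\}$. The matrix $C_t$ serves only as a reference.

\emph{One polynomial per leaf.} Fix a deterministic tree that satisfies the hypotheses. If a node divides by the zero function, turn it into a leaf without output. The tree has at most $2^B$ leaves, because a walk that takes each decision uniformly at random reaches each leaf with probability at least $2^{-B}$.

Consider a leaf and a decision on the path to it, with listed values $\phi_1,\dots,\phi_k$, at which the path selects $\phi_w$. Write each nonzero difference $\phi_w-\phi_i$ in lowest terms. The \emph{leaf polynomial} $F$ is the product of all these numerators and denominators, over all decisions on the path. There are at most $n^2$ decisions, so $\deg F\leq n^2\cdot D\cdot4D\leq\Delta$. By Lemma 1 and \eqref{prod}, $F$ is $r$-tame.

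\emph{Every leaf sees few vectors.} Fix a leaf polynomial $F$. Let $\mathcal{E}_j$ be the event that $v_1,\dots,v_j$ are linearly independent and $F$ sees $v_j$. By Lemma 3, this event depends only on $v_1,\dots,v_j$. Since $n-(j-1)\geq n/2$ and $F$ is $r$-tame, Lemmas 2 and 3 give
$$\mathbb{P}(\mathcal{E}_j\mid v_1,\dots,v_{j-1})\leq2^{-n/4}.$$
Hence any $h$ specified events $\mathcal{E}_j$ all occur with probability at most $2^{-hn/4}$. Take $h=\lceil4B/n\rceil+5$, and sum over the leaves and over the sets of $h$ indices. Except with probability at most
$$2^B\cdot2^n\cdot2^{-hn/4}\leq2^{-n/4},$$
every leaf polynomial sees at most $4B/n+5$ of the vectors $v_1,\dots,v_m$.

\emph{Unseen vectors give the same output.} Consider the numerators and denominators, in lowest terms, of all nonzero values listed in decisions of the tree and of all nonzero differences of two values in the same decision. These are finitely many polynomials $f$ of degree at most $\Delta$. Almost surely, $f_m^E(M)\neq0$ for all of them. By \eqref{lead}, for all small $t$ the rational functions listed in each decision are defined at $C_t$, their order does not depend on $t$, and ties occur only between identical functions. Following the first maximum from the root defines a \emph{reference leaf}. It depends on $E$ and $M$, but not on $j$.

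Let $F$ be its polynomial, and suppose $F$ does not see $v_j$. By \eqref{add}, each factor $f$ in the definition of $F$ has $\mu_j(f,E)=0$. Replacing $T$ by $T^{(j)}$ in $f^E(TMT)$ deletes exactly the terms that contain the index $j$, and none of these belongs to $f_m^E$. Thus
$$f(C_t^{(j)})=t^\nu\big(f_m^E(M)+O(t)\big)\qquad\text{and}\qquad f(C_t)=t^\nu\big(f_m^E(M)+O(t)\big)$$
have the same nonzero sign for small $t$. As long as a run has not divided by zero, its values agree with the corresponding rational functions in lowest terms. By induction along the path, for all small $t$ the run on $C_t^{(j)}$ either fails or ends at the reference leaf.

\emph{Conclusion.} Let $V$ be the $n\times m$ matrix with columns $v_j$. Every sign vector $s$ satisfies $\sum_j\langle s,v_j\rangle^2\leq n\|V\|^2$. So the output of the reference leaf satisfies $|\langle s,v_j\rangle|\geq\delta n$ for at most $\|V\|^2/(\delta^2n)$ indices $j$. For small $t$, the tree can succeed only on these indices and on those seen by the reference leaf. It is standard that $\mathbb{E}\|V\|^2=O(n)$, see \cite[\S 4.4]{versh}. We average over the random tree, $V$, $M$ and $j$, and apply Fatou's lemma to the indicator of not succeeding, along a sequence $t\to0^+$. This gives
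$$\limsup_{t\to0^+}\ \mathbb{P}\big(|\langle s,v_j\rangle|\geq\delta n\big)\leq2^{m-n}+2^{-n/4}+\frac1m\left(\frac{4B}{n}+5+\frac{\mathbb{E}\|V\|^2}{\delta^2n}\right).$$
For a suitable universal $K$, the right side is strictly smaller than $8B/n^2+K/(\delta^2n)$. The claimed bound therefore holds on average for some $t>0$, and hence for at least one instance.
\end{proof}

\subsection{Proof of Theorem 2.}
The idea is that an integer matrix of low rank destroys most of the information in a random sign vector, while an invertible matrix keeps all of it. We take it from the use of lossy matrices in cryptography \cite{gkpv}.

\begin{proof}
Let $M\neq0$ be the given matrix and $\rho$ its rank. Let $U$ and $L$ be upper and lower triangular Toeplitz matrices with unit diagonal, whose other diagonals are independent and uniform in $\{1,\dots,20n^2\}$. By Kaltofen \& Saunders \cite[Theorem 2]{ks}, the first $\rho$ leading principal minors of $UML$ are nonzero with probability at least $1-\rho(\rho+1)/(20n^2)\geq9/10$. Fast convolution computes $UML$ in time $n^2(\log n)^{O(1)}$. Let $M_k$ be its leading $k\times k$ block.

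We describe a test for each $k\leq n$. Choose $\eta\in\{-1,1\}^k$ uniformly, put $z=M_k\eta$, and let $e$ be the last coordinate vector of $\R^{k+1}$. Define
$$Z=\begin{pmatrix}M_k&-z\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}\Id&\Id\\ \Id&-\Id\end{pmatrix},\qquad A=J\begin{pmatrix}0&Z^\top\\Z&ee^\top\end{pmatrix}J,$$
where $Z$ and $\Id$ have size $k+1$. The matrix $A$ is symmetric of size $2k+2$, and its entries are integers bounded by $800n^{\beta+7}+1\leq(2n+2)^{\beta+10}$. Put $\varepsilon=(\eta,1,\eta,1)$. Run the algorithm on $A$ for at most $\tau(2n+2)$ steps, and accept if it returns a sign vector $s$ with $|\langle s,\varepsilon\rangle|\geq(2k+2)/50$.

Suppose $M_k$ is invertible. The equations $Z^\top v=0$ and $Zu+ee^\top v=0$ then hold exactly when $v=0$ and $u\in\R(\eta,1)$, so $\ker A=\R\varepsilon$. For $k\leq\rho$, the test therefore accepts with probability at least $(9/10)(2/3)=3/5$.

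For general $k$, condition on $M_k$ and on the random bits of the algorithm. The output is then a function of $z$. Since $M_k$ has rank at most $\rho$, the vector $z$ is determined by a fixed set of at most $\rho$ of its entries, and so it takes at most $n^{O_\beta(\rho)}$ values. For each fixed $s$, Hoeffding's inequality gives
$$\mathbb{P}\big(|\langle s,\varepsilon\rangle|\geq(2k+2)/50\big)=O(e^{-c'k})$$
with a universal $c'>0$. By a union bound over the possible outputs, the test accepts with probability at most $1/10$ once $k\geq K_\beta\,\rho\log n$, for a suitable constant $K_\beta$.

Repeat the test $O(\log n)$ times, independently, for each power of two $k\leq n$. Return the largest $k$ for which more than a third of the repetitions accept. With probability at least $2/3$, it satisfies $\rho/2<k\leq K_\beta\,\rho\log n$.
\end{proof}

This reduction does not create ill-conditioning when the test is applied directly to an invertible $M$, with $k=n$. The nonzero eigenvalues of $A/2$ are then $1$ and plus or minus the singular values of $(M,-M\eta)$, which lie between $\sigma_n(M)$ and $\sqrt{n+1}\,\|M\|$. So an algorithm that is only guaranteed to work for inverse polynomial spectral gaps still distinguishes polynomially conditioned integer matrices from those of rank at most $n/(K_\beta\log n)$.

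\end{document}
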